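\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usetikzlibrary{positioning}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\newcommand{\AF}{\mathsf{AF}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\UC}{\mathsf{IS}^{\not\leftrightarrow}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\Ex}{\mathit{Exists}}
\newcommand{\Un}{\mathit{Unique}}
\newcommand{\Cr}{\mathit{Cred}}
\newcommand{\Sk}{\mathit{Skept}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\coDP}{\mathsf{coDP}}
\newcommand{\US}{\mathsf{US}}
\newcommand{\PAR}{{\oplus}\mathsf{P}}
\newcommand{\PNP}{\mathsf{P}^{\mathsf{NP}}_{\parallel}}
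\newcommand{\SIG}{\Sigma^{\mathsf{P}}_{2}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\title{A parity obstruction for unchallenged initial sets\\ and ideal semantics in abstract argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the conflicts between the \emph{initial sets} of an argumentation framework, i.\,e., its minimal non-empty admissible sets, reveal about the family of all non-empty admissible sets. They determine its homotopy type, and a single \emph{unchallenged} initial set forces the number of its chains to be odd. We refine this to an exact criterion, which places both the existence of an unchallenged initial set and acceptance under ideal semantics in $\coNP^{\PAR}$. Hence, if either problem is $\NP$-hard under deterministic many-one reductions, then $\SIG\subseteq\NP^{\PAR}$, an inclusion that fails relative to an oracle. This is an obstacle to removing the randomness from Dunne's completeness result for ideal acceptance. It also applies to two of the three deterministic $\PNP$-completeness results stated by Thimm for unchallenged initial sets, whose proofs rest on a hardness result known only for randomised reductions. The third, on credulous acceptance, escapes the obstruction, and we prove it unconditionally.
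\end{abstract}

\section{Introduction}
An \emph{abstract argumentation framework} \cite{Dung95} is a directed graph of arguments and attacks. Most of its semantics are built on \emph{admissible} sets, which contain no conflict and answer every attack on their members. The minimal non-empty admissible sets are the \emph{initial sets} of Xu and Cayrol \cite{Xu16}. Thimm \cite{Thimm22} showed how the extensions of many semantics can be assembled from initial sets, one at a time. This approach has since been studied with respect to principles \cite{Bengel22} and algorithms \cite{Bengel23}, and has been carried over to abstract dialectical frameworks \cite{Bengel25,Strass26}.

Thimm also singled out the \emph{unchallenged} initial sets: those that are attacked, but not by any initial set. They resemble the \emph{ideal extension} \cite{Dung07}, the largest admissible set that no admissible set attacks. Dunne \cite{Dunne09} proved that acceptance under ideal semantics is $\PNP$-complete under \emph{randomised} reductions. Under deterministic many-one reductions it is, to our knowledge, not even known to be $\NP$-hard. For unchallenged initial sets, in contrast, \cite{Thimm22} states $\PNP$-completeness without randomness for existence, credulous acceptance, and skeptical acceptance.

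Being unchallenged is a condition on the bottom layer of the admissible sets only. An unchallenged initial set may be attacked by larger admissible sets, and it may be missing from preferred extensions. In this paper we ask: \emph{does an unchallenged initial set nevertheless leave a trace on the family of all admissible sets?} It does. The non-empty admissible sets, ordered by inclusion, then form a contractible space, and so the number of their chains is odd. This trace can be detected by counting objects that are easy to recognise, without ever locating the unchallenged set.

Our main results are the consequences for complexity. We obtain a new upper bound, $\coNP^{\PAR}$, for the existence of unchallenged initial sets and for ideal acceptance. A deterministic $\NP$-hardness proof for either problem, by whatever construction, would therefore establish $\SIG\subseteq\NP^{\PAR}$. To our knowledge this inclusion is open, and it has no relativising proof. We trace the apparent contrast between \cite{Dunne09} and \cite{Thimm22} to a gap in the hardness proofs of the latter. For credulous acceptance we close the gap, while for existence and skeptical acceptance closing it would prove the same inclusion. We do not claim that these problems fail to be $\PNP$-complete. Indeed, we show that they are complete under a standard derandomisation hypothesis.

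Our contributions are the following.
\begin{enumerate}
\item We show that the conflicts between initial sets determine the homotopy type of the non-empty admissible sets (Section~\ref{sec:shape}).
\item We characterise the existence of an unchallenged initial set through Euler characteristics (Section~\ref{sec:char}).
\item We derive the upper bounds and the obstruction to deterministic hardness, and complement them with unconditional and conditional lower bounds (Section~\ref{sec:complexity}).
\end{enumerate}
Section~\ref{sec:aa} fixes notation and Section~\ref{sec:discussion} discusses related work. Proofs not given in the text are in the appendix.

\section{Abstract Argumentation}\label{sec:aa}
A framework is a pair $\AF=(\A,\R)$ with $\A$ finite and $\R\subseteq\A\times\A$, where $(a,b)\in\R$ is read as ``$a$ attacks $b$''. For $S\subseteq\A$, let $S^+$ be the set of arguments attacked by a member of $S$, and $S^-$ the set of arguments that attack a member of $S$. In particular, $\A^+$ is the set of all attacked arguments. A set $S$ attacks a set $T$ if $S^+\cap T\neq\emptyset$.

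A set $S$ is \emph{admissible} if $S\cap S^+=\emptyset$ and $S^-\subseteq S^+$. If one admissible set attacks another, it is attacked in return, and we say that the two are \emph{in conflict}. A union of admissible sets is admissible if no two of them are in conflict.

The \emph{preferred} extensions are the maximal admissible sets, and the \emph{stable} ($\mathsf{st}$) extensions are the admissible sets $S$ with $S\cup S^+=\A$. The \emph{ideal} ($\id$) extension is the greatest admissible set contained in all preferred extensions. An admissible set lies in all preferred extensions exactly if no admissible set attacks it \cite{Dung07,Dunne09}. So $a$ is in the ideal extension if and only if
\begin{equation}\label{eq:ideal}
\text{some admissible set containing $a$ is attacked by no admissible set.}
\end{equation}

\begin{definition}[\cite{Xu16,Thimm22}]
An \emph{initial set} is an inclusion-minimal non-empty admissible set. An initial set $S$ is \emph{unattacked} if $S^-=\emptyset$, \emph{challenged} if some initial set attacks it, and \emph{unchallenged} otherwise. We write $\IS(\AF)$ for the initial sets of $\AF$ and $\UC(\AF)$ for the unchallenged ones.
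\end{definition}
Every non-empty admissible set includes an initial set. An initial set that contains an unattacked argument $a$ equals $\{a\}$. Hence the challenged and unchallenged initial sets together are exactly the initial sets contained in $\A^+$.

\section{Conflicts between initial sets}\label{sec:shape}
We begin with an example in which an unchallenged initial set is disputed higher up.

\begin{example}\label{ex:one}
The framework $\AF_0$ in Figure~\ref{fig:one} has six non-empty admissible sets:
\[
\{a\},\quad\{b\},\quad\{d\},\quad\{a,d\},\quad\{b,d\},\quad\{a,e\}.
\]
The first three are its initial sets and the last three are its preferred extensions. The sets $\{a\}$ and $\{b\}$ challenge each other. The set $\{d\}$ is unchallenged, although $\{a,e\}$ attacks it. The ideal extension is empty.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,node distance=0.9cm,
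  arg/.style={circle,draw,minimum size=0.75cm}]
\node[arg](b){$b$};
\node[arg,right=of b](a){$a$};
\node[arg,right=of a](c){$c$};
\node[arg,right=of c](e){$e$};
\node[arg,right=of e](d){$d$};
\path[->] (a) edge[bend left] (b) (b) edge[bend left] (a)
 (a) edge (c) (c) edge[loop above] (c) (c) edge (e)
 (e) edge[bend left] (d) (d) edge[bend left] (e);
\end{tikzpicture}
\caption{$\AF_0$ from Example~\ref{ex:one}.}\label{fig:one}
\end{figure}

To compare the initial sets with all admissible sets, we use (simplicial) \emph{complexes}: finite families of non-empty finite sets, called \emph{faces}, that are closed under taking non-empty subsets. The \emph{Euler characteristic} of a complex $K$ is
\[
\chi(K)=\sum_{F\in K}(-1)^{|F|-1}.
\]
It has the same parity as the number of faces, and it is $0$ for the empty complex. A non-empty complex is a \emph{cone} with apex $v$ if $F\cup\{v\}$ is a face whenever $F$ is. A cone is contractible. Its Euler characteristic is $1$, because adding or removing $v$ pairs off all faces other than $\{v\}$.

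\begin{definition}
Let $\AF=(\A,\R)$ and $U\subseteq\A$.
\begin{enumerate}
\item The faces of $\Delta(\AF,U)$ are the chains $\{E_1,\dots,E_j\}$, $j\geq1$, of admissible sets of $\AF$ with $\emptyset\neq E_1\subsetneq\dots\subsetneq E_j\subseteq U$.
\item The faces of $\Gamma(\AF,U)$ are the non-empty families of initial sets of $\AF$ that are contained in $U$ and pairwise not in conflict.
\end{enumerate}
We abbreviate $\chi(\Delta(\AF,U))$ by $\chi(\AF,U)$.
\end{definition}
Admissibility always refers to the whole of $\AF$, so attackers outside $U$ still count. The complex $\Gamma$ depends only on the conflicts between initial sets, but a single one of its faces can be exponentially large. The faces of $\Delta$ have polynomial size and are easy to recognise. The next theorem, an application of the crosscut method from order theory \cite{Rota64,Bjorner95}, lets us pass from one to the other.

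\begin{theorem}\label{th:shape}
For every $\AF=(\A,\R)$ and $U\subseteq\A$, the complexes $\Delta(\AF,U)$ and $\Gamma(\AF,U)$ have the same Euler characteristic and are homotopy equivalent.
\end{theorem}
\begin{proof}
Write $\Delta$ and $\Gamma$ for the two complexes. For an initial set $S\subseteq U$, let $\Delta_S$ consist of the chains in $\Delta$ all of whose members include $S$. These subcomplexes cover $\Delta$, since the least member of a chain includes an initial set.

Let $\cF$ be a non-empty family of initial sets contained in $U$, and put $\Delta_\cF=\bigcap_{S\in\cF}\Delta_S$. If two members of $\cF$ are in conflict, no admissible set includes both, and $\Delta_\cF$ is empty. Otherwise $W=\bigcup\cF$ is a non-empty admissible subset of $U$. It is included in every member of every chain in $\Delta_\cF$, so $\Delta_\cF$ is a cone with apex $W$. Inclusion--exclusion gives
\[
\chi(\Delta)=\sum_{\cF}(-1)^{|\cF|-1}\chi(\Delta_\cF)=\sum_{\cF\in\Gamma}(-1)^{|\cF|-1}=\chi(\Gamma).
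\]
Moreover, $\Gamma$ is the nerve of the cover, i.\,e., its faces are the $\cF$ with $\Delta_\cF\neq\emptyset$. By the nerve theorem \cite[Theorem~10.6]{Bjorner95}, a complex covered by subcomplexes whose non-empty intersections are all contractible is homotopy equivalent to the nerve of the cover.
\end{proof}

An initial set that is not challenged is an apex of $\Gamma(\AF,\A)$. This gives the trace we asked for.
\begin{corollary}\label{cor:odd}
If $\AF$ has an unattacked or unchallenged initial set, then $\Delta(\AF,\A)$ is contractible and the number of non-empty chains of non-empty admissible sets is odd.
\end{corollary}

\begin{example}
For $\AF_0$, the complex $\Gamma(\AF_0,\A)$ is the path $\{a\},\{d\},\{b\}$, and $\Delta(\AF_0,\A)$ is the path
\[
\{a,e\}\supset\{a\}\subset\{a,d\}\supset\{d\}\subset\{b,d\}\supset\{b\}.
\]
There are $6+5=11$ chains.
\end{example}

\section{Characterising Unchallenged Initial Sets through Counting}\label{sec:char}
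The converse of Corollary~\ref{cor:odd} is false.
\begin{example}\label{ex:path}
Let $\AF_1$ have the arguments $a,b,c,d$ and the mutual attacks $a\leftrightarrow b\leftrightarrow c\leftrightarrow d$. Its initial sets are the four singletons, and all are challenged. Yet $\Gamma(\AF_1,\A)$ is the path $\{c\},\{a\},\{d\},\{b\}$, which is contractible.
\end{example}
We can tell the two situations apart by discarding arguments that some initial set attacks. For $\cT\subseteq\IS(\AF)$, let
\[
U_\cT=\A^+\setminus\bigcup_{T\in\cT}T^+ .
\]

\begin{theorem}\label{th:char}
Let $\AF=(\A,\R)$ be a framework.
\begin{enumerate}
\item If $\UC(\AF)\neq\emptyset$, then $\chi(\AF,U_\cT)=1$ for every $\cT\subseteq\IS(\AF)$.
\item If $\UC(\AF)=\emptyset$, then $\chi(\AF,U_\cT)=0$ for some $\cT\subseteq\IS(\AF)$ with $|\cT|\leq|\A|$.
\end{enumerate}
\end{theorem}
\begin{proof}
For item 1, let $S$ be unchallenged. Then $S\subseteq\A^+$ and no member of $\cT$ attacks $S$, so $S\subseteq U_\cT$. As $S$ is in conflict with no initial set, $\Gamma(\AF,U_\cT)$ is a cone with apex $S$. Now apply Theorem~\ref{th:shape}.

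For item 2, choose for each argument that is attacked by an initial set one such initial set, and let $\cT$ consist of the chosen sets. An initial set contained in $U_\cT$ would be attacked, but not by an initial set, and would thus be unchallenged. So $U_\cT$ includes no non-empty admissible set, and $\Delta(\AF,U_\cT)$ is empty.
\end{proof}

\begin{example}
In $\AF_1$, the choice $\cT=\{\{b\},\{c\}\}$ gives $U_\cT=\emptyset$ and Euler characteristic $0$. In $\AF_0$, the choice $\cT=\{\{a\},\{b\}\}$ gives $U_\cT=\{d,e\}$. Its only non-empty admissible subset is $\{d\}$, so the Euler characteristic remains $1$.
\end{example}
It is essential that item 1 holds for \emph{every} $\cT$. A family $\cT$ with even $\chi(\AF,U_\cT)$ therefore proves that there is no unchallenged initial set, without any check that $\cT$ accounts for all attacks by initial sets.

\section{Computational Complexity}\label{sec:complexity}
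Besides $\NP$, $\coNP$, and $\SIG$, we need the following classes. $\PNP$ is polynomial time with non-adaptive $\NP$-queries. $\DP$ consists of the differences of two $\NP$-languages, and $\coDP$ of their complements. A language is in $\US$ \cite{Blass82} if its members are the inputs on which some fixed polynomial-time non-deterministic machine has exactly one accepting path. It is in $\PAR$ if they are the inputs on which such a machine has an odd number of accepting paths. Finally, $\NP^{\PAR}$ is $\NP$ with an oracle from $\PAR$, the class $\coNP^{\PAR}$ consists of the complements of its languages, and $\DP^{\PAR}$ of the differences of two of its languages.

Unless stated otherwise, hardness and the symbol $\leq$ refer to deterministic polynomial-time many-one reductions. A \emph{randomised} reduction has to preserve the answer with probability at least $1-2^{-n}$ on inputs of length $n$. We write $\neg X$ for the complement of a problem $X$.

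We study the usual tasks \cite{Dvorak18,Thimm22}. For a family $\sigma(\AF)$ of sets of arguments,
\begin{itemize}
\item $\Ex_\sigma$ and $\Un_\sigma$ ask whether it has at least one member and exactly one member, respectively,
\item $\Cr_\sigma$ and $\Sk_\sigma$ ask whether a given argument lies in some member and in all members, respectively, and
\item $\Ver_\sigma$ asks whether a given set is a member.
\end{itemize}
The only member of $\id(\AF)$ is the ideal extension. We use the facts that $\Ver_{\IS}$ is in $\mathsf{P}$ \cite{Thimm22} and that all six problems in Table~\ref{tbl} are in $\PNP$ \cite{Dunne09,Thimm22}. The table gives an overview of this section.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & hard for & new upper bound & $\PNP$-hardness implies\\
\hline\hline
$\Cr_{\UC}$ & $\PNP$ & -- & --\\
$\Ex_{\UC}$ & $\coNP$ & $\coNP^{\PAR}$ & $\SIG\subseteq\NP^{\PAR}$\\
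$\Sk_{\UC}$ & $\NP$ & $\NP^{\PAR}$ & $\SIG\subseteq\NP^{\PAR}$\\
$\Un_{\UC}$ & $\DP$ & $\DP^{\PAR}$ & $\coDP\subseteq\DP^{\PAR}$\\
\hline
$\Cr_{\id}$ & $\coNP$ \cite{Dunne09} & $\coNP^{\PAR}$ & $\SIG\subseteq\NP^{\PAR}$\\
$\Ver_{\id}$ & $\DP$ \cite{Dunne09} & $\DP^{\PAR}$ & $\coDP\subseteq\DP^{\PAR}$\\
\hline
\end{tabular}
\caption{Bounds under deterministic many-one reductions. The inclusions in the last column fail relative to an oracle.}\label{tbl}
\end{table}

We first explain why we do not take over the corresponding lower bounds from \cite{Thimm22}. Its hardness proofs for the first four problems in the table, and for $\Un_{\IS}$, start from the $\DP$-hardness of $\Un_{\mathsf{st}}$. Stable extensions can be recognised in polynomial time, so $\Un_{\mathsf{st}}$ is in $\US$. Since $\US\subseteq\DP$, its $\DP$-hardness would mean $\US=\DP$. This equality is a long-standing open problem and fails relative to an oracle \cite{Blass82}. What is known is hardness under a form of randomised reduction \cite{Valiant86}.

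Our first step makes the resemblance between ideal semantics and unchallenged initial sets precise, and connects the tasks to one another.

\begin{proposition}\label{prop:red}
The following reductions exist.
\begin{enumerate}
\item $\Cr_{\id}\leq\Ex_{\UC}$.
\item $\Ex_{\UC}\leq\neg\Sk_{\UC}\leq\Ex_{\UC}$.
\item $\neg\Ex_{\UC}\leq\Un_{\UC}$.
\end{enumerate}
\end{proposition}

The characterisation from Section~\ref{sec:char} now yields the upper bounds.

\begin{theorem}\label{th:upper}
$\Ex_{\UC}$ and $\Cr_{\id}$ are in $\coNP^{\PAR}$, $\Sk_{\UC}$ is in $\NP^{\PAR}$, and $\Un_{\UC}$ and $\Ver_{\id}$ are in $\DP^{\PAR}$.
\end{theorem}
\begin{proof}
A face of $\Delta(\AF,U)$ has at most $|\A|$ members. Listing them in increasing order gives a unique encoding, which can be checked in polynomial time. So deciding whether $\chi(\AF,U)$ is odd is in $\PAR$.

To solve $\neg\Ex_{\UC}$, guess a family $\cT$ of at most $|\A|$ sets, verify that they are initial sets, and accept if the oracle reports that $\chi(\AF,U_\cT)$ is even. This is correct by Theorem~\ref{th:char}. The bounds for $\Cr_{\id}$ and $\Sk_{\UC}$ follow by Proposition~\ref{prop:red}.

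Next, $\AF$ has exactly one unchallenged initial set if and only if (i) it has at least one, and (ii) there is a non-empty admissible set $E$ whose members are all skeptically accepted wrt.\ $\UC$. Indeed, such an $E$ is included in every unchallenged initial set and so, by minimality, equal to each of them. Conversely, a unique unchallenged initial set can serve as $E$. Condition (i) is in $\coNP^{\PAR}$. Condition (ii) is in $\NP^{\PAR}$: guess $E$ and run the algorithm for $\Sk_{\UC}$ on each of its members.

Finally, $E$ is the ideal extension if and only if ``all arguments outside $E$ are non-ideal'' holds and ``some argument in $E$ is non-ideal'' fails. Both statements are in $\NP^{\PAR}$, since $\neg\Cr_{\id}$ is.
\end{proof}

The obstruction to deterministic hardness follows.

\begin{theorem}\label{th:obstruction}~
\begin{enumerate}
\item If $\Ex_{\UC}$ or $\Cr_{\id}$ is $\NP$-hard, or if $\Sk_{\UC}$ is $\coNP$-hard, then $\SIG\subseteq\NP^{\PAR}$. In that case, for every $k$, some language in $\NP^{\PAR}$ has no circuits of size $O(n^k)$.
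\item If $\Un_{\UC}$ or $\Ver_{\id}$ is $\coDP$-hard, then $\coDP\subseteq\DP^{\PAR}$.
\item There is an oracle relative to which both $\SIG\subseteq\NP^{\PAR}$ and $\coDP\subseteq\DP^{\PAR}$ are false.
\end{enumerate}
\end{theorem}
Since $\PNP$ includes $\NP$, $\coNP$, and $\coDP$, this accounts for the last column of Table~\ref{tbl}. The theorem assumes nothing about the form of the reduction. If a reduction from \textsc{Sat} to $\Ex_{\UC}$ maps unsatisfiable formulas to frameworks without any initial set, then $\cT=\emptyset$ suffices, and we even obtain $\NP\subseteq\PAR$.

Credulous acceptance wrt.\ unchallenged initial sets is absent from Theorem~\ref{th:obstruction}, and it does behave differently. The following statement appears in \cite{Thimm22}. Our contribution is a proof that does not depend on $\US=\DP$.

\begin{theorem}\label{th:cred}
$\Cr_{\UC}$ is $\PNP$-complete.
\end{theorem}
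The usual encoding of a formula lets complementary literals attack each other. Different satisfying assignments then challenge each other, and one of them has to be isolated at random. Our reduction instead lets complementary literals \emph{defend} each other. An inconsistent set of literals is then ruled out by minimality, and no conflict between assignments arises. The complementary pairs are themselves unchallenged initial sets, whatever the answer is. So the complex $\Delta$ is contractible for positive and negative instances alike, and the construction is of no use for $\Ex_{\UC}$.

For the other tasks we can prove the following without assumptions.

\begin{proposition}\label{prop:lower}
$\Ex_{\UC}$ is $\coNP$-hard, $\Sk_{\UC}$ is $\NP$-hard, and $\Un_{\UC}$ is $\DP$-hard. The problem $\Un_{\IS}$ is $\US$-complete, so it is $\DP$-complete if and only if $\US=\DP$.
\end{proposition}

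It remains to see what suffices for $\PNP$-completeness. Consider the following derandomisation hypothesis, cf.\ \cite{Klivans02}.
\begin{itemize}
\item[(H)] For some $\varepsilon>0$, some language decidable in time $2^{O(n)}$ requires circuits with \textsc{Sat}-gates of size at least $2^{\varepsilon n}$ for all large $n$.
\end{itemize}

\begin{theorem}\label{th:cond}~
\begin{enumerate}
\item $\Cr_{\id}$, $\Ex_{\UC}$, $\Sk_{\UC}$, and $\Un_{\UC}$ are $\PNP$-complete under randomised reductions. If \textup{(H)} holds, they are $\PNP$-complete under deterministic reductions.
\item If $\Ex_{\UC}$ is $\NP$-hard, then $\Ex_{\UC}$, $\Sk_{\UC}$, and $\Un_{\UC}$ are $\PNP$-complete.
\end{enumerate}
\end{theorem}
The randomised statement for $\Cr_{\id}$ is due to Dunne \cite{Dunne09}, who also proved the analogue of item 2 for ideal semantics. The $\PNP$-hardness of $\Un_{\UC}$ was left open in \cite{Thimm22}. Item 1 settles it for randomised reductions, and Theorem~\ref{th:obstruction} shows what a deterministic proof would entail. For $\Ex_{\UC}$, $\Sk_{\UC}$, and $\Cr_{\id}$, deterministic completeness lies between two circuit lower bounds: it follows from (H), and it implies fixed-polynomial lower bounds for $\NP^{\PAR}$.

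\section{Discussion}\label{sec:discussion}
We have shown that an unchallenged initial set makes the non-empty admissible sets contractible, and that a robust form of this property characterises the existence of such a set. The resulting upper bounds explain why the hardness of ideal acceptance has resisted derandomisation. They also divide the tasks for unchallenged initial sets. Credulous acceptance is $\PNP$-complete outright, whereas completeness of existence, skeptical acceptance, or uniqueness would prove an inclusion that does not relativise.

The closest earlier result is that of Blass and Gurevich \cite{Blass82} on unique satisfiability. There, a positive instance has exactly one solution, so its link to parity is immediate. A framework with an unchallenged initial set, or with a non-empty ideal extension, may have exponentially many further admissible sets with conflicts among them. The work lies in finding a count in which all of these cancel, and Theorems~\ref{th:shape} and~\ref{th:char} provide it. The general tools are classical. Besides the crosscut method, the Euler characteristic is familiar as an obstruction from the study of evasiveness \cite{Kahn84}. Our oracle is built by the standard degree argument over $\mathbb{F}_2$, and an oracle with $\NP\not\subseteq\PAR$ goes back to Tor\'an \cite{Toran91}.

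We leave open whether $\Ex_{\UC}\leq\Cr_{\id}$ can be shown unconditionally, which would make the two problems equivalent. It would also be interesting to know whether similar bounds hold for initial models of abstract dialectical frameworks, where verification is already $\DP$-complete \cite{Strass26}.

\section*{Appendix A. Proofs of technical results}
All our reductions use the following auxiliary notion.

\begin{definition}
A \emph{system} consists of a finite set $V$, a symmetric irreflexive relation on $V$ called \emph{clash}, and a set of \emph{rules} $v\to D$ with $v\in V$ and $D\subseteq V$. A set $M\subseteq V$ is a \emph{solution} if it contains no clashing pair and meets $D$ for every rule $v\to D$ with $v\in M$. Two solutions clash if an element of one clashes with an element of the other. A \emph{minimal solution} is an inclusion-minimal non-empty solution. It is \emph{free} if it clashes with no minimal solution.
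\end{definition}

Systems and frameworks can be translated into each other. The self-attacking arguments below play the role of the defence arguments in \cite{Dunne15}.

\begin{lemma}\label{lem:translate}
The following can be computed in polynomial time.
\begin{enumerate}
\item From a system, a framework without unattacked arguments whose admissible sets are exactly the solutions.
\item From a framework $\AF$ and a set $V$ of its arguments, none of them self-attacking, a system $\cS(\AF,V)$ whose solutions are exactly the admissible sets of $\AF$ contained in $V$.
\end{enumerate}
In both cases, two solutions clash if and only if they are in conflict.
\end{lemma}
\begin{proof}
For item 1, first add the rule $v\to\{v\}$ for each $v\in V$, which changes no solution. The arguments are the elements of $V$ and a new argument $g_r$ for each rule $r$. Clashing elements attack each other. For $r=(v\to D)$, the argument $g_r$ attacks itself and $v$, and is attacked by all members of $D$. Every argument is now attacked, and no $g_r$ lies in an admissible set. A subset of $V$ contains no attack exactly if it contains no clashing pair. Each $v$ answers all attacks from $V$ itself, and a subset of $V$ answers the attack of $g_r$ exactly if it meets $D$.

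For item 2, let two elements of $V$ clash if either attacks the other. For each attack $(b,v)$ with $v\in V$, take the rule $v\to\{b\}^-\cap V$. The definition of a solution is then that of admissibility.

The last claim holds because, in both cases, two elements of $V$ clash exactly if one attacks the other.
\end{proof}

In item 1, the free minimal solutions are exactly the unchallenged initial sets. The same holds in item 2 if $V$ consists of all arguments in $\A^+$ that do not attack themselves. Indeed, this choice omits only the unattacked initial sets, and these are in conflict with no admissible set. We may therefore treat questions on unchallenged initial sets as questions on free minimal solutions, and vice versa.

\begin{lemma}\label{lem:union}
Let $\cS$ be a disjoint union of systems, possibly with additional clashes between elements of different components. The minimal solutions of $\cS$ are exactly the minimal solutions of its components.
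\end{lemma}
\begin{proof}
The intersection of a solution of $\cS$ with a component is a solution of that component, and every solution of a component is a solution of $\cS$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
\emph{Item 1.} Let $(\AF,a)$ be an instance of $\Cr_{\id}$ and let $V$ be the set of arguments that do not attack themselves. If $a\notin V$, output a fixed negative instance. Otherwise extend $\cS(\AF,V)$ by new elements called \emph{markers}: a marker $m$ with \emph{target} $a$, and for each $b\in V$ two markers $p_b,q_b$ with target $b$ that clash with each other. Add the rule $\mu\to\{b\}$ for each marker $\mu$ with target $b$. Add the rule $v\to Q$ for each $v\in V$, where $Q$ is the set of all markers.

Every non-empty solution contains a marker, and its intersection with $V$ is an admissible set containing that marker's target. Conversely, a marker together with an admissible set containing its target is a solution. So the minimal solutions are the sets $\{\mu\}\cup E$, where $E$ is minimal among the admissible sets that contain the target of $\mu$.

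The solutions $\{p_b\}\cup E$ and $\{q_b\}\cup E$ clash, so neither is free. Consider a minimal solution $\{m\}\cup E$. If no admissible set attacks $E$, it is free, because $m$ clashes with nothing. Suppose that some member $b$ of an admissible set attacks $E$. Then there is a minimal solution containing $p_b$ and $b$, and it clashes with $\{m\}\cup E$. Thus a free minimal solution exists exactly if some minimal admissible set containing $a$ is attacked by no admissible set. This is equivalent to (\ref{eq:ideal}), as the property of being attacked by no admissible set passes to subsets.

\emph{Item 2.} For the first reduction, add a new argument that attacks only itself and has no other attacker. The initial sets and their types do not change. The new argument lies in none of them, so it is skeptically accepted exactly if there is no unchallenged initial set.

For the second reduction, we are given a system $\cS$ and an argument $a$, and ask for a free minimal solution that avoids $a$. If $a$ is not an element of $\cS$, output $\cS$. Otherwise build $\cS'$ by adding a twin $a'$ as follows. For each rule $a\to D$ add $a'\to D$. Then insert $a'$ into every right-hand side that contains $a$. Let $a'$ clash with $a$ and with everything $a$ clashes with.

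Swapping $a$ and $a'$ is an automorphism of $\cS'$, no solution contains both, and the solutions that avoid $a'$ are those of $\cS$. So the minimal solutions of $\cS'$ are those of $\cS$ and their images under the swap. One that contains $a$ or $a'$ clashes with its image. One that avoids both clashes with a solution exactly if it clashes with the image of that solution. Hence the free minimal solutions of $\cS'$ are the free minimal solutions of $\cS$ that avoid $a$.

\emph{Item 3.} Add a new element that occurs in no rule and no clash. By Lemma~\ref{lem:union}, the number of free minimal solutions grows by exactly one.
\end{proof}

For the oracle construction, a \emph{device} is a pair $\mathcal{D}=(M,K)$ of polynomially clocked non-deterministic oracle machines. Relative to an oracle $O$, the machine $M$ is run, and a query $w$ is answered by the parity of the number of accepting paths of $K^O$ on $w$. The device accepts if $M$ has an accepting path. The languages $L(\mathcal{D}^O)$ accepted in this way form the class $\NP^{\PAR}$ relative to $O$, since direct queries to $O$ can be passed through $K$.

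For each device there is a polynomial $p$ with the following property. On input $1^n$, each path of $M$ makes at most $p(n)$ queries. On each of these, each path of $K$ asks about at most $p(n)$ strings, all of length at most $p(n)$.

\begin{lemma}\label{lem:degree}
Let $Z$ be a finite set of more than $p(n)^2$ strings, disjoint from $O$. If $\mathcal{D}^O$ accepts $1^n$, then $\mathcal{D}^{O\cup Y}$ accepts $1^n$ for some non-empty $Y\subseteq Z$.
\end{lemma}
\begin{proof}
Fix an accepting path of $M$, with queries $w_1,\dots,w_s$ and answers $b_1,\dots,b_s\in\mathbb{F}_2$. Represent $Y\subseteq Z$ by its characteristic vector $y\in\mathbb{F}_2^Z$. Consider the accepting computations of $K$ on $w_j$ whose oracle answers agree with $O$ outside $Z$. Associate with each the product of the factors $y_z$ for its positive answers and $1+y_z$ for its negative answers on strings $z\in Z$. The sum $f_j$ of these products has degree at most $p(n)$, and $f_j(y)$ is the answer to $w_j$ relative to $O\cup Y$.

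The polynomial $f=\prod_{j=1}^s(f_j+b_j+1)$ has degree at most $p(n)^2<|Z|$. Each of its monomials omits a variable, so $\sum_y f(y)=0$ in $\mathbb{F}_2$. Since $f(0)=1$, there is some $y\neq0$ with $f(y)=1$. For the corresponding $Y$, all answers on the fixed path are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:obstruction}]
The classes in Theorem~\ref{th:upper} are closed under many-one reductions. This gives item 2, and shows that each hypothesis of item 1 implies $\coNP\subseteq\NP^{\PAR}$. A language in $\SIG$ is decided by a guess followed by a $\coNP$-test, so $\SIG\subseteq\NP^{\PAR}$ follows. By Kannan's theorem \cite{Kannan82}, for every $k$ some language in $\SIG$ has no circuits of size $O(n^k)$. This proves item 1.

For item 3 it suffices to refute the second inclusion, because $\coDP\subseteq\SIG$ and $\NP^{\PAR}\subseteq\DP^{\PAR}$ hold relative to every oracle. For $i\in\{0,1\}$, let $Z_i^n$ be the set of strings of length $n+1$ that begin with $i$. The language
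\[
L_O=\{1^n\mid O\cap Z_0^n\neq\emptyset\ \text{ or }\ O\cap Z_1^n=\emptyset\}
\]
is in $\coDP$ relative to $O$. Starting from $O=\emptyset$, we treat all pairs $(\mathcal{D}_1,\mathcal{D}_2)$ of devices in turn and ensure that $L_O\neq L(\mathcal{D}_1^O)\setminus L(\mathcal{D}_2^O)$.

Let $p$ be a polynomial as above that serves for both devices. Choose $n$ with $2^n>p(n)^2$ that exceeds $n'+1$ and $p'(n')$ for the values $n',p'$ of all earlier stages. Adding strings of length $n+1$ then does not disturb those stages. Say that the pair \emph{errs} if the two languages disagree on $1^n$. We end the stage as soon as the pair errs.

At first $1^n\in L_O$. If the pair does not err, $\mathcal{D}_1$ accepts $1^n$. By Lemma~\ref{lem:degree} we can add a non-empty subset of $Z_1^n$ to $O$ so that $\mathcal{D}_1$ still accepts. Now $1^n\notin L_O$. If the pair still does not err, $\mathcal{D}_2$ accepts $1^n$. By Lemma~\ref{lem:degree} we can add a non-empty subset of $Z_0^n$ so that $\mathcal{D}_2$ still accepts. Now $1^n\in L_O$ while $\mathcal{D}_2$ accepts, so the pair errs.
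\end{proof}

We turn to the lower bounds. Formulas are in conjunctive normal form and come with a list of variables. Clauses are sets of literals, $\bar\ell$ is the complement of the literal $\ell$, and $\#\psi$ is the number of satisfying assignments of $\psi$. We use the standard facts that deciding $\#\psi=1$ is $\US$-complete, and that deciding whether $\varphi$ is satisfiable and $\psi$ unsatisfiable is $\DP$-complete. The next lemma is also well known, cf.\ \cite{Buss91,Chang95}.

\begin{lemma}\label{lem:pairs}
The following problem \textsc{Pairs} is $\PNP$-hard: given pairs of formulas $(\varphi_1,\psi_1),\dots,(\varphi_k,\psi_k)$, decide whether for some $i$ the formula $\varphi_i$ is satisfiable and $\psi_i$ is unsatisfiable.
\end{lemma}
\begin{proof}
Consider a machine that makes $q$ non-adaptive $\NP$-queries on a given input. For $i=0,\dots,q$, let $\varphi_i$ encode the $\NP$-statement that there is a set $Y$ of $i$ positive queries such that the machine accepts when exactly the queries in $Y$ are answered positively. Let $\psi_i$ encode that at least $i+1$ queries are positive. Then $\varphi_i$ is satisfiable and $\psi_i$ is not if and only if exactly $i$ queries are positive and the machine accepts.
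\end{proof}

The following system $H(\psi)$ is a variant of the standard encoding of formulas \cite{Dimopoulos96,Dvorak18}. Its elements are a \emph{head} $h$ and the literals over the variables of $\psi$. Complementary literals clash. The rules are $\ell\to\{h\}$ for each literal $\ell$, $h\to\{x,\bar x\}$ for each variable $x$, and $h\to C$ for each clause $C$. The non-empty solutions consist of $h$ and the true literals of a satisfying assignment. So there are $\#\psi$ of them, all are minimal, and any two distinct ones clash.

Let $H'(\psi)$ be defined in the same way after adding one unused variable to $\psi$. It has a minimal solution exactly if $\psi$ is satisfiable. It never has a free one, since its number of minimal solutions is even.

For a system $\cS$, let $\cS\triangleleft\psi$ be the disjoint union of $\cS$ and $H'(\psi)$ in which the head also clashes with every element of $\cS$. Lemma~\ref{lem:union} immediately gives the following.

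\begin{lemma}\label{lem:guard}
If $\psi$ is unsatisfiable, then $\cS\triangleleft\psi$ has the same free minimal solutions as $\cS$. If $\psi$ is satisfiable, it has none.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:cred}]
Membership is shown in \cite{Thimm22}. For hardness we reduce from \textsc{Pairs}, assuming that different formulas have disjoint variables. We enforce consistency through minimality, an idea familiar from Horn abduction \cite{Selman90}.

Let $\mathcal{B}$ be the system without clashes whose elements are $t,t_1,\dots,t_k$ and the literals over the variables of $\varphi_1,\dots,\varphi_k$. Its rules are $t\to\{t_1,\dots,t_k\}$ and, for each $i$,
\begin{align*}
t_i&\to\{t\},\\
t_i&\to C &&\text{for each clause $C$ of $\varphi_i$,}\\
\ell&\to\{t_i,\bar\ell\} &&\text{for each literal $\ell$ over the variables of $\varphi_i$.}
\end{align*}
Call $L$ \emph{good for $i$} if it is an inclusion-minimal set of literals meeting every clause of $\varphi_i$ and contains no complementary pair. Such a set exists exactly if $\varphi_i$ is satisfiable. We claim that the minimal solutions of $\mathcal{B}$ containing $t$ are the sets $\{t,t_i\}\cup L$ with $L$ good for $i$.

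Let $M$ be a minimal solution containing $t$. Every pair $\{x,\bar x\}$ is a solution, so $M$ includes no such pair. Moreover, $M$ contains some $t_i$ and hence meets all clauses of $\varphi_i$. So $M$ includes a set $L$ that is good for $i$. As $\{t,t_i\}\cup L$ is a solution, it equals $M$.

Conversely, let $M=\{t,t_i\}\cup L$ with $L$ good for $i$, and let $M'\subseteq M$ be a non-empty solution. If $M'$ contains $t$, it contains $t_i$. If it contains a literal $\ell$, it also contains $t_i$, because $\bar\ell\notin M$. So $t_i\in M'$ in every case. Then $t\in M'$, and $M'\cap L$ meets all clauses of $\varphi_i$. The minimality of $L$ gives $M'=M$, which proves the claim.

Now take the disjoint union of $\mathcal{B},H'(\psi_1),\dots,H'(\psi_k)$, and let $t_i$ clash with the head of $H'(\psi_i)$ for each $i$. By Lemma~\ref{lem:union}, the minimal solutions containing $t$ are still those of the claim. The solution $\{t,t_i\}\cup L$ clashes with the minimal solutions of $H'(\psi_i)$ and with no others. So it is free exactly if $\psi_i$ is unsatisfiable. Hence $t$ lies in a free minimal solution exactly if the instance of \textsc{Pairs} is positive.
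\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mathbf{1}$ be the system with one element and no rules, and let $G(\psi)=\mathbf{1}\triangleleft\psi$. By Lemma~\ref{lem:guard}, $G(\psi)$ has one free minimal solution if $\psi$ is unsatisfiable and none otherwise. So $\Ex_{\UC}$ is $\coNP$-hard, and $\Sk_{\UC}$ is $\NP$-hard by Proposition~\ref{prop:red}.

The disjoint union of $G(\psi)$ and two copies of $G(\varphi)$ has exactly one free minimal solution if and only if $\varphi$ is satisfiable and $\psi$ is not. So $\Un_{\UC}$ is $\DP$-hard.

Finally, $\Un_{\IS}$ is in $\US$ because $\Ver_{\IS}$ is in $\mathsf{P}$. It is $\US$-hard because $H(\psi)$ has exactly $\#\psi$ minimal solutions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cond}]
Only hardness has to be shown. Since $\PNP$ is closed under complement, Proposition~\ref{prop:red} transfers hardness from $\Cr_{\id}$ to $\Ex_{\UC}$, and from there to $\Sk_{\UC}$ and $\Un_{\UC}$. This holds for both kinds of reduction.

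\emph{Item 1.} An \emph{isolating list} for $\varphi$ is a list of formulas that are all unsatisfiable if $\varphi$ is unsatisfiable, and of which at least one has exactly one satisfying assignment otherwise. Such a list can be computed in randomised polynomial time with exponentially small error \cite{Valiant86}. Under (H) it can be computed in deterministic polynomial time \cite{Klivans02}.

Given an instance of \textsc{Pairs}, compute an isolating list $(\varphi_{ij})_j$ for each $\varphi_i$. In the randomised case, make the error small enough for a union bound over all $i$. By the parsimonious Cook--Levin theorem, we can compute formulas $\theta_{ij}$ with $\#\theta_{ij}=\#\varphi_{ij}+2\,\#\psi_i$. If all lists are isolating, the instance is positive exactly if $\#\theta_{ij}=1$ for some $i,j$.

Take the disjoint union of the systems $H(\theta_{ij})$. Add an element $t$ with the single rule $t\to D$, where $D$ is the set of all heads. If $\#\theta_{ij}=1$, then $t$ and the only non-empty solution of $H(\theta_{ij})$ form a solution that clashes with no solution. Conversely, a solution containing $t$ includes a non-empty solution of some $H(\theta_{ij})$. If it clashes with no solution, then $H(\theta_{ij})$ has no second non-empty solution, so $\#\theta_{ij}=1$. By Lemma~\ref{lem:translate} and (\ref{eq:ideal}), we have reduced \textsc{Pairs} to $\Cr_{\id}$.

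\emph{Item 2.} Given an instance of \textsc{Pairs}, use the assumed reduction and Lemma~\ref{lem:translate} to compute systems $\cS_i$ such that $\cS_i$ has a free minimal solution exactly if $\varphi_i$ is satisfiable. By Lemmas~\ref{lem:union} and~\ref{lem:guard}, the disjoint union of the systems $\cS_i\triangleleft\psi_i$ has a free minimal solution exactly if the instance is positive.
\end{proof}

\end{document}
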